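# BEYOND SHADOW VARIABLES: CAUSAL FUSION WHEN BOTH BIASES FOLLOW ADDITIVE INDICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized controlled trial (RCT) may recruit on potential outcomes, and an observational study (OBS) of the target population may assign treatment on them. Shadow calibration handles both biases through an auxiliary variable that satisfies an exclusion restriction and a completeness condition. We show that the two biased sources can instead correct each other. We assume a continuous outcome and continuous covariates with common support, and participation log-odds that are additive in the potential outcome and the covariates. The OBS treatment probability is an unknown smooth link of a second additive index that involves the covariates, and the log-link has nonvanishing second derivative. All components are nonparametric, and no variable is excluded from any equation. We prove that the data confine each target outcome law to a family with at most four parameters. On compact supports, the law is identified outside a negligible set. For a class of true links that includes the probit, we give a necessary and sufficient condition for identification. If the OBS is confounded and the two decisions weigh the covariates differently, generic identification persists when both links are unknown within an analytic class. Finally, for a scalar covariate and smooth, strictly monotone index components on compact supports, we construct an estimator that is root-$n$ asymptotically normal at generic target laws without knowing the treatment link.

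## 1 INTRODUCTION

Data fusion is attractive because trials and observational studies fail in different ways. A trial controls treatment assignment but not who enrolls. An observational study covers the population of interest but does not control who is treated. Most fusion methods trust one source in order to repair the other, usually by assuming that trial effects transport given covariates (Colnet et al., 2020).

Anonymous (2026) considers the harder case in which neither source can be trusted. Their method, Causal Fusion with Shadow Calibration (CFSC), needs a baseline variable $Z$ that is independent of participation given each potential outcome. It also needs $Z$ to be rich enough that an integral equation of the first kind has a unique solution. The OBS treatments and outcomes play no part in that identification argument, and the estimation guarantee is consistency, conditional on screening having found a valid $Z$.

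Such a variable may not exist. In a training program, prior earnings predict later earnings, but they also affect who is invited to the trial and who takes training outside it. This raises the question behind CFSC: can a selected trial and a confounded study identify the target effect when every covariate may affect everything?

We show that they can, provided each decision combines the potential outcome and the covariates through an additive index. Compare the people who received a treatment in the OBS with those who received it in the trial. Their log density ratio is a participation term plus the log of the unobserved treatment propensity. The participation term is additive, so all interaction between outcome and covariates comes from the propensity. We prove that this interaction determines the propensity up to at most four numbers, even when its link is unknown. Inverse probability weights must also average to one at every covariate value, which gives a continuum of equations for those numbers.

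We make three contributions:

- **Identification without an auxiliary variable.** Theorem 1 identifies generic target laws on compact supports, under additive participation log-odds and an additive-index treatment rule with an unknown, smooth, curved log-link. It also gives an exact criterion for a class of links that includes the probit. The participation assumption is weaker than both shadow exclusion and ignorable selection. The price is the model for OBS treatment, which CFSC leaves unrestricted.
- **Identification without any known link.** Theorem 2 also leaves the participation link unknown. It requires analytic links, a confounded OBS, and covariate scores with linearly independent gradients. Proposition 1 covers discrete outcomes when both links are logistic.
- **Root-$n$ inference.** For a scalar covariate and smooth, strictly monotone index components, Theorem 3 gives confidence intervals under a generic rank condition. The treatment link remains unknown. The weights solve a well-posed integral equation of the second kind.

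## 2 RELATED WORK

### 2.1 Data Fusion

Experimental grounding corrects an observational estimate with a transportable trial (Kallus et al., 2018). Without transportability, existing options include bounds (Lanners et al., 2025; Asiaee et al., 2026), a pair of proxies (Su et al., 2026), and a shadow variable (Anonymous, 2026).

The closest models to ours come from sensitivity analysis, where dependence on the potential outcome is a tilt chosen by the analyst (Robins et al., 2000). Xu et al. (2026) consider one such tilt for OBS treatment and another for trial participation. They treat each as unidentified and relate the two by matching the implied means. Our results show that imposing both models on the full outcome distribution generically identifies both tilt functions.

### 2.2 MNAR Identification

For data missing not at random (MNAR), shadow-variable identification rests on exclusion and completeness (d'Haultfoeuille, 2010; Miao et al., 2015). Hirano et al. (2001) identify an additive selection model with a known link from a *representative* refreshment sample. Our participation model is known in machine learning as factorizable joint shift, and Tasche (2022) shows that it is not identified without target labels or further assumptions.

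Miao et al. (2021) identify two logistic callback mechanisms that share one odds-ratio function. They take a ratio of observed densities and then normalize. We follow the same two steps, with unrelated outcome effects and an unknown link. Miao et al. (2016) describe a sign ambiguity of logistic selection, which reappears in Section 5. Curvature of a known link also underlies identification from presence-only data (Lele & Keim, 2006), and the warning of Hastie & Fithian (2013) about weak curvature applies here too. Horowitz (2001) treats additive models with an unknown link when the regression function is observable. Ours is observable only up to two unknown multiplicative functions.

Two proof devices are classical: counting the Killing fields of a surface, and Abel's method for functional equations (see Pereira & Pirio, 2015, for the latter). A related differential argument appears in Zhang & Hyvärinen (2009). We prove the versions we need.

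## 3 THEORY

### 3.1 Problem Setup

Let $S\in\{\mathrm{RCT},\mathrm{OBS}\}$ denote the source, $A\in\{0,1\}$ the treatment, $Y(a)$ the potential outcomes and $Y$ the observed outcome. Both sources record $(X,Z,A,Y)$, where $(X,Z)$ are baseline covariates. We condition on $X=x$ throughout and suppress it, so every unknown function may change with $x$. The vector $X$ may be empty, and $Z$ is an ordinary covariate vector.

**Definition 1 (Target treatment effects).** *Let $\mu_a=\mathbb E[Y(a)\mid S=\mathrm{OBS}]$, assumed finite. The target effects are $\psi=\mu_1-\mu_0$ and $\tau(z)=\mathbb E[Y(1)-Y(0)\mid Z=z,S=\mathrm{OBS}]$.*

Fix an arm $a$. Let $f$ and $t$ be the joint densities of $(Y(a),Z)$ in the RCT and the OBS. Write $\mathbb E_t$ for expectation under $t$, and put
$$e(y,z)=P(A=a\mid Y(a)=y,Z=z,S=\mathrm{OBS}).$$

**Assumption 1 (Basic conditions).** *(i) $Y=Y(A)$. (ii) In the RCT, $A$ is independent of $\{Y(0),Y(1),Z\}$ and both arms have positive probability. (iii) The densities $f,t$ are positive and continuous on a common support $\mathcal Y\times\mathcal Z$, where $\mathcal Y$ is an interval and $\mathcal Z\subseteq\mathbb R^d$ is a product of intervals. Also $0<e<1$.*

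For this arm, the data reveal exactly
$$f(y,z),\qquad o(y,z)=t(y,z)e(y,z),\qquad \pi(z)=\int t(y,z)\,dy. \tag{1}$$
We call a function *additive* if it is a function of $y$ plus a function of $z$.

**Assumption 2 (Additive participation).** *For unknown functions $\gamma,\eta$,*
$$\log\{t(y,z)/f(y,z)\}=\gamma(y)+\eta(z). \tag{2}$$

Equivalently, the log-odds of participation given $(Y(a),Z)$ are additive. Ignorable selection is the case of constant $\gamma$. The shadow exclusion $Z\perp\!\!\!\perp S\mid Y(a)$ is the case of constant $\eta$.

**Assumption 3 (Additive-index treatment).** *For unknown functions $G,u,v$,*
$$e=G(T),\qquad T(y,z)=u(y)+v(z). \tag{3}$$
*Here $u,v$ are continuous, $v$ is nonconstant, and $F=\log G$ is $C^5$ with $F''\ne0$ on the range of $T$.*

This includes threshold rules that choose arm $a$ when $u(Y(a))+v(Z)$ exceeds an independent normal or logistic disturbance. The arm is unconfounded exactly when $u$ is constant.

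**Definition 2 (Identification).** *A structure is a triple $(f,t,e)$ satisfying the assumptions in force. Two structures are equivalent if they give the same observables (1). We say $t$ is identified if every equivalent structure has the same $t$.*

The arms can be treated separately. They are tied only by the observed law of $(Z,A,S)$, and compatible armwise laws can be joined by making $Y(0),Y(1)$ independent given $(Z,A,S)$.

Neither source suffices alone. To see this, take compact supports and a nonconstant observed propensity $P(A=a\mid Z,S=\mathrm{OBS})$. Without the OBS outcomes, every continuous $\gamma$ fits: choose $\eta$ to match $\pi$, and let $e$ be the observed propensity. Without the trial, every small continuous $u$ fits with a probit link: choose $v$ so that $\int(o/e)\,dy=\pi$.

### 3.2 Identification

Together, the two sources reveal
$$\log(o/f)=\gamma(y)+\eta(z)+F\{u(y)+v(z)\}. \tag{4}$$
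Mark an equivalent structure with tildes. By (4), $D=\log(e/\tilde e)$ is additive. By (1),
$$\tilde t=t\exp(D),\qquad \mathbb E_t[\exp(D)\mid Z]=1. \tag{5}$$
The task is to find the additive $D$ for which $F(T)-D$ is again a function of some additive index. The answer depends on
$$\kappa=(\log|F''|)''/F''. \tag{6}$$
Up to a constant factor, $\kappa$ is the Gaussian curvature of the metric $F''(s+w)\,ds\,dw$. Every additive-index representation supplies an infinitesimal symmetry of this metric, and a surface has few such symmetries. The logistic link has $\kappa\equiv2$. For the probit link, $\kappa$ is nonconstant on every interval (Appendix A.4.1).

To state generic results, we use a version of the cube-null sets of Csörnyei (1999).

**Definition 3 (Negligible set).** *Let $\mathcal Y\times\mathcal Z$ be compact. Take any positive continuous density $t_0$ and any continuous functions $g_1,g_2,\dots$ with uniformly dense span and $\sum_j\|g_j\|_\infty<1$. Take any independent coefficients $c_j$ with Lebesgue densities on $[-1,1]$. A set of densities is negligible if, for every such choice, the random density proportional to $t_0(1+\sum_jc_jg_j)$ almost surely lies outside it.*

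A countable union of negligible sets is negligible, and the complement of a negligible set is dense.

**Theorem 1 (Identification of target treatment effects).** *Suppose Assumptions 1–3 hold.*

*(i) If $u$ is constant, $t$ is identified.*

*(ii) If $u$ is nonconstant, every equivalent target law has the form (5), with $D$ in a family that depends only on $e$ and has at most four real parameters. If the support is compact, then for each fixed $e$, all $t$ outside a negligible set are identified, whatever $\gamma$ and $\eta$ are.*

*(iii) Let $u$ be nonconstant. Suppose that either $\kappa$ is nonconstant on the range of $T$, or $G$ is logistic and $u,v$ both have range $\mathbb R$. Then $t$ fails to be identified if and only if there are constants $c\neq0$ and $c_0$ such that*
$$\mathbb E_t[\exp(c_0+cT)\mid Z]=1\quad\text{and}\quad F(T)<c_0+cT\ \text{ everywhere}.$$
*In particular, $t$ is identified under the following ordering condition: for some sets $B_0,B_1$ of positive probability, the target law of $T$ given $Z\in B_1$ strictly stochastically dominates its law given $Z\in B_0$.*

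*When $t$ is identified in both arms, so are $\tau$ and $\psi$.*

The conditions in (iii) concern only the true structure. Competing structures may use any link allowed by Assumption 3.

Once $t$ is identified, so are $e=o/t$ and $\gamma+\eta=\log(t/f)$. The observed law then determines whether the OBS is confounded, whether participation is ignorable, and whether $Z$ satisfies shadow exclusion. Within this model, the restriction that CFSC must assume becomes a property of identified quantities.

Assumption 2 still fixes a logistic scale for participation. With two or more covariates, that scale can also be unknown. Recall that an *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Assumption 4 (Two unknown links).** *For a normalizing constant $c$ and unknown $H,p,q$,*
$$\log(t/f)=c+H\{p(y)+q(z)\}.$$
*The function $p$ is continuous, and $q,v$ are $C^\infty$. The functions $H,F$ are real analytic on $\mathbb R$, and $H'$ has no zero. Each of $H,F$ is either affine or not an exponential polynomial.*

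A participation probability $G_S(p+q)$ gives $H=\log\{(1-G_S)/G_S\}$. Logistic and probit links qualify in both roles. Logistic participation gives affine $H$, and in the other three cases the function has complex singularities, which exponential polynomials do not.

**Theorem 2 (Identification with both links unknown).** *Consider the model given by Assumptions 1, 3 and 4 on a compact support. Fix $(H,p,q,F,u,v)$ such that $u$ is nonconstant and $\nabla q,\nabla v$ are linearly independent on a dense subset of $\mathcal Z$. Then all $t$ outside a negligible set are identified.*

The gradient condition says that the two decisions weigh the covariates differently. Every covariate may enter both scores, and competing structures need not satisfy the condition.

For discrete data, including binary outcomes, we take the treatment link to be logistic and read densities as positive mass functions.

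**Proposition 1 (Discrete data).** *Let $\mathcal Y,\mathcal Z$ be finite. Consider structures satisfying Assumptions 1(i), 1(ii) and 2 with $e=\operatorname{expit}(u+v)$. If $u,v$ are nonconstant, the equivalent target laws are exactly $t/\omega$, where*
$$\omega=\{l_0+l_1\exp(-u)\}\{k_0+k_1\exp(-v)\},\qquad l_0k_0+l_1k_1=1, \tag{7}$$
*$0<\omega<1/e$, and $\mathbb E_t[1/\omega\mid Z]=1$. If $Z$ has at least three values, then for each fixed $e$, Lebesgue-almost every $t$ is identified.*

Proofs are in Appendix A.4.

## 4 METHODOLOGY

The identification proof differentiates a density ratio several times, which might suggest slow rates. We now show that $\mu_a$ can nevertheless be estimated at the parametric rate under Assumptions 1–3.

In this section $X$ is empty and $\mathcal Y=\mathcal Z=[0,1]$. Put $\chi(y)=y(1-y)$. For a known constant $M$, let $\mathcal M$ be the class of structures with the following properties:

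- The functions $\log t,\gamma,\eta,u,v$, and $F$ on $[-2M,2M]$, have derivatives of orders $0,\dots,5$ that are bounded by $M$ and $M$-Lipschitz.
- The quantities $|u'|$, $|v'|$, $|F''(T)|$ and $-F(T)$ are at least $1/M$.
- The index is normalized by $u(0)=v(0)=0$ and $\int\chi u'=1$.

The last condition only fixes the location and scale of the index. The class $\mathcal M$ is compact in the $C^5$ topology.

### 4.1 Interaction Calibration

Split each sample in half. The first two stages use one half and the third uses the other.

**Structural Fit.** Estimate $f,o,\pi$ by projecting the empirical measures onto piecewise polynomials of degree five, with mesh of order $(\log n/n)^{1/14}$. Choose a structure in $\mathcal M$ whose observables are closest to these estimates in uniform norm. Hats denote this fitted structure.

**Weight Construction.** Let $\theta=(\alpha_1(y),\alpha_2(y),\beta_1(z),\beta_2(z))$ be continuous. For a given structure, define
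$$\begin{aligned}
\mathcal L\theta&=\alpha_1-\beta_1+F'(T)(\alpha_2-\beta_2), &\lambda(\theta)&=\int\chi\alpha_2u',\\
N_\theta&=\int_0^y\alpha_1u'+\int_0^z\beta_1v'-c_\theta, &J_\theta&=\mathbb E_t[N_\theta\mid Z],
\end{aligned} \tag{8}$$
where $c_\theta$ makes $\mathbb E_tN_\theta=0$. Let $\theta^*$ solve, for all $\theta$,
$$\iint\chi(y)\chi(z)\,\mathcal L\theta^*\,\mathcal L\theta+\mathbb E_t[J_{\theta^*}J_\theta]+\lambda(\theta^*)\lambda(\theta)=\mathbb E_t[Y(a)N_\theta]. \tag{9}$$
This is a Fredholm system of the second kind (Lemma 4). With $\Psi=\chi(y)\chi(z)\mathcal L\theta^*$, set
$$m(z)=\mathbb E_t[Y(a)]+J_{\theta^*}(z),\qquad \Omega=-\partial_y(\Psi/u')+\partial_z(\Psi/v'). \tag{10}$$

**One-Step Correction.** Define
$$\varphi_{\mathrm{OBS}}=m(Z)+\mathbf 1\{A=a\}\frac{\Omega(Y,Z)}{o(Y,Z)},\qquad
\varphi_{\mathrm{RCT}}=\frac{\{Y-m(Z)\}\,t(Y,Z)-\Omega(Y,Z)}{f(Y,Z)}. \tag{11}$$
Evaluate these at the fitted structure. Add the mean of $\hat\varphi_{\mathrm{OBS}}$ over the held-out OBS units to the mean of $\hat\varphi_{\mathrm{RCT}}$ over the held-out units of trial arm $a$. Exchange the halves and average, as in cross-fitting (Chernozhukov et al., 2018), to obtain $\hat\mu_a$.

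**Inference.** We use the first-order counterpart of identification:
$$\mathcal L\theta=0\ \text{ and }\ J_\theta=0\quad\Longrightarrow\quad N_\theta=0. \tag{12}$$
This is a finite-dimensional rank condition, because $\ker\mathcal L$ has dimension at most four.

**Theorem 3 (Root-$n$ inference with an unknown link).** *Suppose the true structure lies in $\mathcal M$, its $t$ is identified, and (12) holds. Let the OBS and trial arm $a$ be independent i.i.d. samples with sizes of order $n$ and sample means $\mathbb P_{\mathrm{OBS}},\mathbb P_{\mathrm{RCT}}$. Then $\hat\mu_a$ is well defined with probability tending to one, the functions (11) are bounded, and*
$$\hat\mu_a-\mu_a=(\mathbb P_{\mathrm{OBS}}-\mathbb E)\varphi_{\mathrm{OBS}}+(\mathbb P_{\mathrm{RCT}}-\mathbb E)\varphi_{\mathrm{RCT}}+o_p(n^{-1/2}).$$
*The Wald interval based on the sample variances of $\hat\varphi_{\mathrm{OBS}}$ and $\hat\varphi_{\mathrm{RCT}}$ has asymptotically correct coverage.*

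*For each fixed $e$, identification and (12) hold outside a negligible set of $t$. Both also hold whenever $\kappa$ is nonconstant on the range of $T$ and the ordering condition of Theorem 1 is met.*

If the hypotheses hold in both arms, subtracting the two expansions shows that $\hat\mu_1-\hat\mu_0$ is root-$n$ asymptotically linear for $\psi$.

## 5 EXAMPLES

**Selection on gains without a shadow variable.** Let $U$ be hidden, and suppose $W=(Y(0),Y(1),U)$ is $N(\nu(Z),\Sigma)$ given $Z$ in the OBS, with $\Sigma$ nonsingular. Let the participation log-odds be $c^\top W+\eta_0(Z)$. Let
$$A=\mathbf 1\{b^\top W+v_0(Z)>\varepsilon\}$$
in the OBS, with $\varepsilon$ an independent standard normal variable. Take $\nu,\eta_0,v_0$ continuous and the density of $Z$ positive and continuous. Both decisions may depend on $U$ and on the gain $Y(1)-Y(0)$.

Integrating out the other two coordinates of $W$ gives (2) with linear $\gamma$, and (3) with a probit link and linear $u$. Since $\eta_0$ is arbitrary, shadow exclusion generally fails. Given $Z$, the index $T$ is normal with constant variance, so the ordering condition holds whenever the observed propensity is nonconstant. If also $v$ is nonconstant in each arm, Theorem 1 identifies the target effects. The analyst need not know that anything is normal or linear.

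**An exceptional law.** Let $e=\operatorname{expit}(y+z)$ on $\mathbb R^2$, and let $Y(a)\mid Z\sim N(-Z-\tfrac12,1)$ in the OBS. Then $\mathbb E_t[\exp(T)\mid Z]=1$. The structure with $\tilde e=1-e$ and $Y(a)\mid Z\sim N(-Z+\tfrac12,1)$ is equivalent, and its mean differs by one. Some exceptional set is therefore unavoidable. In this example the observed propensity is constant.

## 6 CONCLUSION

A selected trial and a confounded study each leave an entire bias function undetermined. Under Assumptions 1–3, combining them leaves at most four unknown numbers per arm, and on compact supports generically none. The confounded outcomes, which shadow calibration does not use for identification, supply the missing information.

These conclusions depend on additivity, which is a substantive restriction on both decisions. Our model and that of CFSC are not nested. The intervals of Theorem 3 are pointwise, and they may be wide when confounding or link curvature is weak. We have not established efficiency or evaluated the estimator numerically, and its first stage is a nonconvex fit. Inference with multivariate $Z$, or with both links unknown, remains open.

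## A ADDITIONAL DETAILS

### A.1 Rigidity of Additive Indices

Let $B\subseteq\mathcal Z$ be a box, possibly $\mathcal Z$ itself. Suppose Assumption 3 holds and the intervals $I_u=u(\mathcal Y)$ and $I_v=v(B)$ are nondegenerate. Let $\mathcal K$ be the linear space of continuous $\theta=(\alpha_1,\alpha_2,\beta_1,\beta_2)$ such that
$$\alpha_1(s)-\beta_1(w)+F'(s+w)\{\alpha_2(s)-\beta_2(w)\}=0\quad\text{on }I_u\times I_v. \tag{13}$$

**Lemma 1.** *(i) $\dim\mathcal K\le4$. If $\kappa$ is nonconstant on $I_u+I_v$, then $\mathcal K$ consists of the constants $(c_1,c_2,c_1,c_2)$.*

*(ii) Let $\Lambda$ be $C^2$ and $p,q$ continuous, and suppose $D=F(u+v)-\Lambda\{p(y)+q(z)\}$ is additive on $\mathcal Y\times B$. Fix $s_0\in I_u$ and $w_0\in I_v$. Then*
$$D=c_0-\int_{s_0}^{u(y)}\frac{\alpha_1}{\alpha_2}-\int_{w_0}^{v(z)}\frac{\beta_1}{\beta_2} \tag{14}$$
*for some $c_0\in\mathbb R$ and some $\theta\in\mathcal K$ whose components $\alpha_2,\beta_2$ have no zeros.*

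*Proof.* (i) Evaluate (13) at two values of $w$. Since $F'$ is strictly monotone, the two equations can be solved for $\alpha_1(s),\alpha_2(s)$, so these functions are $C^4$. The same holds for $\beta_1,\beta_2$. Apply $\partial_s\partial_w$ to (13) and divide by $F''$. With $h=F'''/F''$,
$$\alpha_2'(s)-\beta_2'(w)+h(s+w)\{\alpha_2(s)-\beta_2(w)\}=0. \tag{15}$$

Fix an interior point $(s_1,w_1)$. At $w=w_1$, (15) is a linear differential equation that determines $\alpha_2$ from the three numbers $\alpha_2(s_1),\beta_2(w_1),\beta_2'(w_1)$. At $s=s_1$, it then determines $\beta_2$. Finally, (13) determines $\alpha_1,\beta_1$ up to a common constant. Hence $\dim\mathcal K\le4$.

Apply $\partial_s\partial_w$ to (15) and substitute (15) into the result. This gives
$$(h''-hh')(s+w)\,\{\alpha_2(s)-\beta_2(w)\}=0.$$
Now $h''-hh'=\kappa'F''$. If $\kappa$ is nonconstant, choose $(s_1,w_1)$ with $\kappa'(s_1+w_1)\ne0$. Near this point $\alpha_2(s)=\beta_2(w)$, so both equal one constant. The uniqueness just proved extends this to $I_u\times I_v$. Then (13) makes $\alpha_1=\beta_1$ constant.

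(ii) Choose $z_1,z_2$ with $v(z_1)\ne v(z_2)$. By additivity,
$$F\{u(y)+v(z_1)\}-F\{u(y)+v(z_2)\}=\Lambda\{p(y)+q(z_1)\}-\Lambda\{p(y)+q(z_2)\}+\text{const}.$$
The left side has nonvanishing derivative as a function of $u(y)$. Thus $u=\sigma_1\circ p$ for a $C^2$ function $\sigma_1$ on the interval $p(\mathcal Y)$. Likewise $v=\sigma_2\circ q$ on $B$. Neither $\sigma_j$ is constant. The mixed derivative of $D$ in $(p,q)$ vanishes, so
$$F''\{\sigma_1(p)+\sigma_2(q)\}\,\sigma_1'(p)\,\sigma_2'(q)=\Lambda''(p+q).$$

Pick an interior point $q_*$ of $q(B)$ with $\sigma_2'(q_*)\ne0$. If $\sigma_1'(p_0)=0$, then $\Lambda''$ vanishes on $p_0+q(B)$, which is a neighborhood of $p_0+q_*$. Hence $\sigma_1'$ vanishes near $p_0$. Its zero set is therefore open and closed, and so empty. The same holds for $\sigma_2'$.

Let $P,Q$ be the $C^2$ inverses of $\sigma_1,\sigma_2$. In the coordinates $s=u(y)$, $w=v(z)$,
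$$F(s+w)-\Lambda\{P(s)+Q(w)\}=D_1(s)+D_2(w).$$
Set $\alpha_2=1/P'$ and $\beta_2=1/Q'$. The operator $\alpha_2\partial_s-\beta_2\partial_w$ annihilates the $\Lambda$ term. Applying it gives (13) with $\alpha_1=-\alpha_2D_1'$ and $\beta_1=-\beta_2D_2'$. Integration gives (14). ∎

### A.2 Finite-Dimensional Families

**Lemma 2.** *Let the support be compact, $B\subseteq\mathcal Z$ a nondegenerate closed box, and $\Theta\subseteq\mathbb R^k$ open. Let $\vartheta\mapsto h_\vartheta\in C(\mathcal Y\times B)$ be locally Lipschitz on $\Theta$. The following set is negligible: all $t$ such that, for some $\vartheta$, $h_\vartheta\not\equiv0$ and $\int h_\vartheta t\,dy=0$ on $B$.*

*Proof.* Fix $\vartheta_0$ with $h_{\vartheta_0}\not\equiv0$. Choose continuous functions $\rho_1(z),\dots,\rho_{k+1}(z)$ with disjoint supports in $B$ and $h_{\vartheta_0}\rho_i\not\equiv0$. The functionals $g\mapsto\iint h_{\vartheta_0}\rho_it_0g$ are linearly independent. Since the $g_j$ have dense span, some $k+1$ indices $j$ make the matrix $(\iint h_\vartheta\rho_it_0g_j)_{ij}$ invertible at $\vartheta_0$. It stays invertible on a small closed ball around $\vartheta_0$.

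Condition on all the other coefficients. The equations
$$\iint h_\vartheta\,\rho_i\,t_0\Big(1+\sum_jc_jg_j\Big)=0,\qquad i=1,\dots,k+1,$$
express the selected coefficients as a Lipschitz function of $\vartheta$ on this ball. Its image in $\mathbb R^{k+1}$ is Lebesgue null. So the probability that some $\vartheta$ in the ball solves the equations is zero. Countably many such balls cover $\{\vartheta:h_\vartheta\not\equiv0\}$. ∎

**Lemma 3 (Abel's method).** *Let $w_1,\dots,w_k$, with $2\le k\le4$, be smooth functions on a box whose gradients are pairwise linearly independent everywhere. The tuples $(\phi_1\circ w_1,\dots,\phi_k\circ w_k)$ with smooth $\phi_j$ and constant sum form a finite-dimensional space.*

*Proof.* The third derivative of the sum vanishes. Therefore $\sum_j\phi_j'''(w_j)(\nabla w_j)^{\otimes3}$ is linear in the quantities $\phi_i'(w_i),\phi_i''(w_i)$, with smooth coefficients.

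The tensors $(\nabla w_j)^{\otimes3}$ are linearly independent. To isolate the $j$th, evaluate on three vectors, none orthogonal to $\nabla w_j$, chosen so that each other gradient is orthogonal to one of them.

Hence each $\phi_j'''(w_j)$ is itself such a linear expression. Along any segment, $(\phi_j(w_j),\phi_j'(w_j),\phi_j''(w_j))_j$ solves a fixed linear differential system, so it is determined by its value at one point. ∎

### A.3 Stability of the Estimator

Here $\|\cdot\|$ is the uniform norm, and the true structure satisfies the hypotheses of Theorem 3.

**Lemma 4.** *Equation (9) has a unique continuous solution, and this solution is $C^1$. For all continuous $\theta$,*
$$\|\theta\|\le C\{\|\mathcal L\theta\|+\|J_\theta\|+|\lambda(\theta)|\}. \tag{16}$$
*Suppose $t,u,v,F'(T)$ converge uniformly to their true values along a sequence in $\mathcal M$. Then (9) is eventually uniquely solvable along the sequence, and $m,\Omega$ converge uniformly.*

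*Proof.* Use the pairing $\langle\bar\theta,\theta\rangle=\int_0^1\chi\,\bar\theta^\top\theta$, and write the left side of (9) as $\langle\mathcal A\theta^*,\theta\rangle$. We describe $\mathcal A$ on $C^j([0,1])^4$ for $j=0,1$.

The first term of (9) multiplies $(\alpha_1^*,\alpha_2^*)$ by the matrix
$$\int\chi(z)\,(1,F'(T))^\top(1,F'(T))\,dz.$$
This matrix is positive definite because $F'(T)$ is strictly monotone in $z$. An analogous matrix multiplies $(\beta_1^*,\beta_2^*)$. The cross terms are integral operators with $C^4$ kernels, so they are compact. The third term of (9) has rank one.

For the second term, Fubini's theorem gives, for continuous $\rho$,
$$\mathbb E_t[\rho N_\theta]=\int\alpha_1u'\operatorname{Cov}_t(\rho,\mathbf 1\{Y(a)>y\})\,dy+\int\beta_1v'\operatorname{Cov}_t(\rho,\mathbf 1\{Z>z\})\,dz. \tag{17}$$
Each covariance vanishes at $0$ and $1$, so dividing it by $\chi$ costs one derivative. The quotients are bounded by $C\|\rho\|$. If $\theta^*\in C^j$, then $\rho=J_{\theta^*}$ is $C^{j+1}$, the covariances are $C^{j+2}$, and the quotients are $C^{j+1}$. This term is therefore compact too. Taking $\rho=Y(a)$ shows that the right side of (9) has a $C^1$ representer.

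Thus $\mathcal A$ is an invertible multiplication operator plus a compact operator. If $\mathcal A\theta=0$, pairing with $\theta$ gives $\mathcal L\theta=0$, $J_\theta=0$ and $\lambda(\theta)=0$. By (12), $\alpha_1=\beta_1=0$. Since $F'$ has at most one zero on the range of $T$, $\alpha_2=\beta_2$ is constant. This constant equals $\lambda(\theta)=0$. By the Fredholm alternative, $\mathcal A$ is invertible on both spaces.

The description of $\mathcal A$ bounds $\|\mathcal A\theta\|$ by a multiple of the right side of (16), which proves (16). Along the given sequence, the derivative bounds in $\mathcal M$ upgrade uniform convergence to $C^4$ convergence. The operators then converge in norm on both spaces, and the right sides converge in $C^1$. Hence $\theta^*$ converges in $C^1$, and (10) gives the last claim. ∎

**Lemma 5.** *Suppose a structure in $\mathcal M$, marked with hats, has observables within $\delta$ of $(f,o,\pi)$ in $C^1$. As $\delta\to0$, the differences $\hat t-t$, $\hat u-u$, $\hat v-v$ and $\hat F'(\hat T)-F'(T)$ are uniformly $O(\delta)$.*

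*Proof.* Write $D=\log(\hat t/\hat f)-\log(t/f)=D_1(y)+D_2(z)$. By (4), the function $R=D+\hat F(\hat T)-F(T)$ is $O(\delta)$ in $C^1$. Put
$$\theta=\Big(-\frac{D_1'}{\hat u'},\ \frac{u'}{\hat u'}-1,\ -\frac{D_2'}{\hat v'},\ \frac{v'}{\hat v'}-1\Big),\qquad \epsilon=\|\theta\|+|\mathbb E_tD|.$$
The operator $\hat\partial=(1/\hat u')\partial_y-(1/\hat v')\partial_z$ annihilates functions of $\hat T$. Hence $\mathcal L\theta=-\hat\partial R=O(\delta)$.

We first show that $\epsilon\to0$. By compactness, any sequence with $\delta\to0$ has a subsequence converging in $C^5$ to an equivalent structure. Identification gives $D=0$ in the limit. Then $\mathcal L\theta=0$ makes $\alpha_2=\beta_2$ constant, and $\int\chi u'=\int\chi\hat u'$ makes this constant zero.

Next, $u'-\hat u'=\alpha_2\hat u'$ and $v'-\hat v'=\beta_2\hat v'$ are $O(\epsilon)$, and $\int\chi\alpha_2\hat u'=0$. It follows that
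$$\lambda(\theta)=O(\epsilon^2),\qquad D=\mathbb E_tD-N_\theta+O(\epsilon^2).$$
Since $\hat t=t\exp(D)\hat f/f$ and $\hat\pi=\pi+O(\delta)$, we have $\mathbb E_t[\exp(D)\mid Z]=1+O(\delta)$. Expanding the exponential gives
$$\mathbb E_tD-J_\theta=O(\delta+\epsilon^2).$$
Because $J_\theta$ has mean zero, each term separately obeys this bound. Now (16) yields $\epsilon\le C(\delta+\epsilon^2)$, so $\epsilon=O(\delta)$.

Consequently $D$, $\hat u-u$, $\hat v-v$ and $\hat F(\hat T)-F(T)$ are $O(\delta)$ in $C^1$. The claims follow, using $F'(T)=\partial_y\{F(T)\}/u'$ for the last one. ∎

### A.4 Proofs

#### A.4.1 Proof of Theorem 1

(i) If $u$ is constant, (4) is additive. Then $\tilde F(\tilde u+\tilde v)$ is additive for every equivalent structure. Its double differences are integrals of $\tilde F''$ over rectangles, and $\tilde F''$ has one sign. Since $\tilde v$ is nonconstant, $\tilde u$ must be constant. Thus $\tilde e=\int o\,dy/\pi=e$, and $\tilde t=t$.

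(ii) Apply Lemma 1(ii) with $B=\mathcal Z$ to $D=\log(e/\tilde e)$. Formula (14) is unchanged by rescaling $\theta$, so it has at most $3+1$ parameters.

On a compact support, the elements of $\mathcal K$ with zero-free $\alpha_2,\beta_2$ form an open set, and $D$ is smooth in $(\theta,c_0)$. Apply Lemma 2 to $h=\exp(D)-1$. Outside a negligible set of $t$, equation (5) forces $D=0$. This set does not involve $\gamma$ or $\eta$.

(iii) We first show that $D$ is affine in $T$. For nonconstant $\kappa$, this follows from Lemma 1.

For the logistic link, $F'(r)=1/\{1+\exp(r)\}$. Substitution in (13) shows that $\mathcal K$ contains, and hence equals, the four-dimensional space
$$\begin{aligned}
\alpha_1&=c_3-c_2\exp(-s), &\alpha_2&=c_4+c_1\exp(s)+c_2\exp(-s),\\
\beta_1&=c_3+c_1\exp(-w), &\beta_2&=c_4-c_1\exp(-w)-c_2\exp(w).
\end{aligned}$$
Along the line $w=-s$, the derivative of (14) is $-\alpha_1(s)/\alpha_2(s)+\beta_1(-s)/\beta_2(-s)$. If $c_1\ne0$, it tends to $-1$ as $s\to\infty$. If $c_2\ne0$, it tends to $1$ as $s\to-\infty$. In either case $D$ is unbounded below on the line. But $\tilde e<1$ requires $D>F(0)$ there. Hence $c_1=c_2=0$.

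In both cases we may write $D=c_0+cT$. If $c=0$, then (5) gives $D=0$. If $c\neq0$, then (5) and $\tilde e<1$ are the two stated conditions. Conversely, under those conditions, $\tilde t=t\exp(c_0+cT)$ and $\tilde F(r)=F(r)-c_0-cr$ define an equivalent structure with $\tilde t\ne t$.

Under the ordering condition, a strictly monotone function of $T$ cannot have conditional mean one on both $B_0$ and $B_1$. This excludes $c\neq0$. The target effects are functionals of the two identified densities. ∎

*The probit link.* Suppose $F=\log\Phi$ had constant $\kappa$ on an interval. By analyticity, $\log|F''|-\kappa F$ would be affine on $\mathbb R$. But as $r\to\infty$, $F(r)\to0$ and $\log|F''(r)|=-r^2/2+O(\log r)$, a contradiction.

#### A.4.2 Proof of Theorem 2

Take an equivalent structure and absorb the normalizing constants into $H$ and $\tilde H$. Then
$$H(p+q)+F(u+v)=\tilde H(\tilde p+\tilde q)+\tilde F(\tilde u+\tilde v). \tag{18}$$

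**Localization.** By shrinking finitely many times, we find in any open subset of $\mathcal Z$ a closed box $B$ with rational corners on which the following hold:

- The gradients $\nabla q,\nabla v$ are linearly independent everywhere.
- Each of $\tilde q,\tilde v$ is constant or has nowhere-zero gradient.
- Any two nonconstant scores among $q,v,\tilde q,\tilde v$ have everywhere independent gradients or are smooth functions of each other.

Group the nonconstant scores into classes by the last relation. A term with a constant score depends on $y$ alone.

**A term alone in its class is additive.** Let $\Lambda\{p_1(y)+q_1(z)\}$ be such a term. Apply Lemma 3 to (18) at each fixed $y$. The functions $\Lambda\{p_1(y)+q_1(\cdot)\}$ then span a finite-dimensional space on $B$.

If $p_1$ is constant, the term is additive. Otherwise, all derivatives in the shift $p_1$ lie in that space, so they are linearly dependent. Thus $\Lambda$ solves a constant-coefficient linear differential equation on an interval, and by analyticity on $\mathbb R$. By Assumption 4, $\Lambda$ is affine, so the term is again additive.

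**Matching the terms.** The term $F(u+v)$ is not additive. Hence some term on the right of (18) has its score in the class of $v$. Call it $\Lambda_2$, and call the other $\Lambda_1$.

The score of $\Lambda_1$ is neither constant nor in the class of $v$. Otherwise, differentiating (18) in $z$ would make $H'\nabla q$ parallel to $\nabla v$. Two cases remain.

- The score of $\Lambda_1$ is in the class of $q$. The $z$-gradient of $F(u+v)-\Lambda_2=\Lambda_1-H(p+q)$ is then parallel to both $\nabla v$ and $\nabla q$, so it vanishes.
- Both $\Lambda_1$ and $H(p+q)$ are alone in their classes, so both are additive.

In either case, $D=F(u+v)-\Lambda_2$ is additive on $\mathcal Y\times B$. By Lemma 1 it has the form (14).

**Normalization.** If $\Lambda_2$ is the competing treatment term, then $\tilde t/t=\exp(D)$. If it is the competing participation term, then
$$\tilde t/t=\exp\{F(u+v)-H(p+q)-D\}.$$
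The normalizing constant in $H$ can be absorbed into $c_0$. So these are two smooth finite-dimensional families that depend only on $B$ and the fixed true mechanisms.

Equivalence requires $\int(\tilde t/t-1)\,t\,dy=0$ on $B$. Apply Lemma 2 to both families, for every rational box on which $v$ is nonconstant, and take the countable union of the negligible sets. Outside this union, $\tilde t=t$ on $\mathcal Y\times B$ for every box constructed above. These boxes have dense union, so $\tilde t=t$ by continuity. ∎

#### A.4.3 Proof of Proposition 1

Call a function of $y$ times a function of $z$ a *product*. For an equivalent structure, $\omega=t/\tilde t=\tilde e/e$ is a positive product, and
$$1+\exp(-u)\exp(-v)=\omega+\omega\exp(-\tilde u)\exp(-\tilde v).$$
The left side is a matrix of rank two, and the right side is a sum of two matrices of rank one. So the factors of $\omega$ lie in the spans of $\{1,\exp(-u)\}$ and $\{1,\exp(-v)\}$. Let $l$ and $k$ be their coefficient vectors.

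The remaining term has coefficient matrix $I-lk^\top$, which has rank one exactly when $k^\top l=1$. This gives (7). Positivity and (5) give the other conditions. Conversely, those conditions make $1/e-\omega$ a positive product. Hence $\tilde e=e\omega$ is additive on the logistic scale, and $(f,t/\omega,\tilde e)$ is equivalent.

The matrices $lk^\top$ with trace one form a smooth surface. If $\omega(\cdot,z)\equiv1$ for some $z$, then $l_1=0$, and normalization forces $\omega\equiv1$. Otherwise, the equations $\sum_y(1/\omega-1)t=0$ for three values of $z$ are nontrivial and involve disjoint coordinates of $t$. Locally, given the other coordinates, they express three coordinates of the unnormalized $t$ as smooth functions of two parameters. The exceptional set is therefore a Lebesgue-null cone, and its intersection with the probability simplex is null. ∎

#### A.4.4 Proof of Theorem 3

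**Preliminary rate.** A piecewise-polynomial projection with mesh $h$ has uniform bias $O(h^6)$ on $\mathcal M$. By Bernstein's inequality and a union bound over cells, its uniform stochastic error is $O_p(\{\log n/(nh^2)\}^{1/2})$. The chosen mesh gives total error $O_p\{(\log n/n)^{3/7}\}$.

The fitted observables attain the same rate, because the true structure belongs to $\mathcal M$. Interpolating between this bound and the bounded sixth-order derivatives gives the $C^1$ error
$$\delta=O_p\{(\log n/n)^{5/14}\},\qquad\text{so that}\qquad\delta^2=o_p(n^{-1/2}).$$
By Lemmas 4 and 5, the fitted equation (9) is uniquely solvable with probability tending to one. The fitted functions (11) converge uniformly in probability to their true, bounded values.

**Orthogonality.** In this step, all objects refer to the fitted structure. Testing (9) with $(0,1,0,1)$ gives $\lambda(\theta^*)=0$. For $C^1$ functions, let
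$$N=N_1(y)+N_2(z),\qquad V=\phi(\hat T)+\hat F'(\hat T)\{\xi(y)+\zeta(z)\}.$$
With $\theta=(N_1'/\hat u',\,\xi'/\hat u',\,N_2'/\hat v',\,\zeta'/\hat v')$, we have $\hat\partial(N+V)=\mathcal L\theta$, and $N-N_\theta$ is constant. The function $\Psi$ vanishes on the boundary of the square. Integration by parts and (9) give
$$\iint\hat\Omega\,(N+V)=\iint\Psi\,\mathcal L\theta=\mathbb E_{\hat t}[\{Y(a)-J_{\theta^*}\}N_\theta]=\iint(y-\hat m)\,\hat t\,N. \tag{19}$$
The last equality holds because $N_\theta$ and $Y(a)-\hat m(Z)$ both have mean zero under $\hat t$.

**Bias.** Condition on the fitting half. Since $\mu_a=\int\hat m\pi+\iint(y-\hat m)t$, the bias of the held-out estimate is
$$\iint\hat\Omega\Big(\frac o{\hat o}-\frac f{\hat f}\Big)-\iint(y-\hat m)\,\hat t\,\Big(\frac t{\hat t}-\frac f{\hat f}\Big).$$
Let $N=\log(t/f)-\log(\hat t/\hat f)$, which is additive. By Lemma 5, all three ratios are $1+O(\delta)$. Therefore
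$$\frac t{\hat t}-\frac f{\hat f}=N+O(\delta^2),\qquad \frac o{\hat o}-\frac f{\hat f}=N+F(T)-\hat F(\hat T)+O(\delta^2).$$
Taylor's theorem and Lemma 5 also give
$$F(T)-\hat F(\hat T)=(F-\hat F)(\hat T)+\hat F'(\hat T)\{(u-\hat u)+(v-\hat v)\}+O(\delta^2).$$
The leading terms have the form $V$. By (19), all first-order terms cancel, and the bias is $O_p(\delta^2)=o_p(n^{-1/2})$.

**Limit distribution.** By Chebyshev's inequality, conditionally on the fitting half, replacing the fitted functions (11) by their limits changes the centered sample means by $o_p(n^{-1/2})$. Averaging over the two halves gives the stated expansion.

The two variances cannot both vanish. If $\varphi_{\mathrm{OBS}}$ is constant, then $m\equiv\mu_a$ and $\Omega=0$, and then $\varphi_{\mathrm{RCT}}$ changes sign. The central limit theorem and uniform consistency of the fitted functions now justify the Wald interval.

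**The hypotheses.** Identification in the two stated cases follows from Theorem 1. In the coordinates $(s,w)=(u(y),v(z))$, the kernel of $\mathcal L$ is $\mathcal K$. Apply Lemma 2 to the linear family
$$c+\int_0^y\alpha_1u'+\int_0^z\beta_1v',\qquad(\theta,c)\in\ker\mathcal L\times\mathbb R.$$
It shows that (12) fails only on a negligible set. If $\kappa$ is nonconstant, every $N_\theta$ with $\mathcal L\theta=0$ is a multiple of $T-\mathbb E_tT$. The ordering condition makes $\mathbb E_t[T\mid Z]$ nonconstant, which gives (12). ∎
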